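# SECOND-ORDER ACCURATE MULTIPLIER BOOTSTRAP FOR BURES–WASSERSTEIN BARYCENTERS

Claude

*Autonomous unpublished manuscript*

Confidence balls for the Bures–Wasserstein barycenter of $n$ random $d\times d$ matrices can be calibrated by multiplier bootstrap. The known error bounds decay as $n^{-1/2}$ and grow polynomially in $d$. We prove that the coverage error is at most $Cd^2n^{-1+\epsilon}$. An antithetic scheme, which compares the barycenters of the two parts of a random split, reduces it to $Cd\,n^{-1+\epsilon}$. This scheme remains valid when the number of unknown parameters is almost $n^2$. The results hold under moment and spectral conditions and allow discrete data. The bound for the antithetic scheme is sharp up to $n^\epsilon$, and the standard scheme can fail once $d^2/n\to\infty$.

## 1. Introduction

Let $\mathbb H(d)$ be the real Hilbert space of Hermitian $d\times d$ matrices with the Frobenius inner product. Its positive semi-definite and positive definite cones are $\mathbb H_+(d)$ and $\mathbb H_{++}(d)$. The Bures–Wasserstein distance is given by
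$$d_{\rm B}^2(Q,S)=\operatorname{tr}Q+\operatorname{tr}S-2\operatorname{tr}\big(S^{1/2}QS^{1/2}\big)^{1/2}.$$
We observe i.i.d. matrices $S_1,\dots,S_n\sim P$, where $\mathbb E\operatorname{tr}S_1<\infty$ and $P(\mathbb H_{++}(d))>0$. For non-negative weights $v=(v_1,\dots,v_n)$ put
$$Q_*=\operatorname*{argmin}_{Q\in\mathbb H_+(d)}\mathbb E\,d_{\rm B}^2(Q,S_1),\qquad Q_v\in\operatorname*{argmin}_{Q\in\mathbb H_+(d)}\sum_iv_i\,d_{\rm B}^2(Q,S_i),$$
with any measurable choice in case of ties. Unit weights give the empirical barycenter $Q_n$. By Theorem 2.1 of Kroshnin et al. [2021a], $Q_*$ is unique and positive definite.

Let $\rho$ be either $d_{\rm B}$ or the Frobenius distance, and let $R_n=\sqrt n\,\rho(Q_n,Q_*)$. Take i.i.d. weights $u_i\ge0$, independent of the data, with $\mathbb Eu_i=\operatorname{Var}u_i=1$. We study two bootstrap versions of $R_n$.

- **Standard scheme:** $R_u=\sqrt n\,\rho(Q_u,Q_n)$.
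- **Antithetic scheme:** $u_i\sim2\,\mathrm{Be}(1/2)$ and $R_u=\frac12\sqrt n\,\rho(Q_u,Q_{2-u})$.

Write $\mathbb P_u$ and $\mathbb E_u$ for probability and expectation given the data, and set
$$\hat z_\alpha=\inf\{z:\mathbb P_u\{R_u\le z\}\ge\alpha\}.$$
The ball $\{Q:\sqrt n\,\rho(Q_n,Q)\le\hat z_\alpha\}$ covers $Q_*$ exactly when $R_n\le\hat z_\alpha$.

### 1.1. Motivation and goals

Kroshnin et al. [2021b] validated the standard scheme. For sub-exponential $\operatorname{tr}S_1$ they bound the Kolmogorov distance between the laws of $R_n$ and $R_u$ by a multiple of $\sqrt{\ln n/n}$. The revised version of their paper has an explicit bound containing the term $d^3/\sqrt n$ (Theorem 2.1) and transfers it to coverage (Corollary 2.3). Central limit theorems for barycenters are due to Kroshnin et al. [2021a] and, for operators, Santoro and Panaretos [2023].

Results for other statistics suggest that more is true. In fixed dimension and under Cramér's condition, symmetric bootstrap regions typically have coverage error $O(1/n)$ [Hall, 1992]. Quadratic statistics admit such rates without that condition [Götze, 1979, Bentkus and Götze, 1999]. For sums of independent vectors with known covariance, Naumov et al. [2026] show that the sharp error of Gaussian approximation on centred balls is the effective dimension divided by $n$. For matrices this can be $d^2/n$. Tests for a linear mean can be consistent in higher dimension if the diagonal of the quadratic form is removed [Chen and Qin, 2010] or kept fixed by sign flips [Wang and Xu, 2019].

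The barycenter is nonlinear and its covariance is unknown, so these results do not apply to it. Our goal is a second-order bound that also passes the barrier $d^2\asymp n$.

### 1.2. Theoretical contribution

Let $\boldsymbol\Xi$ be the asymptotic covariance of $\sqrt n(Q_n-Q_*)$, and put
$$\gamma=\frac{\operatorname{tr}\boldsymbol\Xi}{(\operatorname{tr}\boldsymbol\Xi^2)^{1/2}}\in[1,d],\qquad \Gamma=\begin{cases}\gamma^2&\text{for the standard scheme,}\\ \gamma&\text{for the antithetic scheme.}\end{cases}$$
Suppose that a fixed fraction of $\operatorname{tr}\boldsymbol\Xi^2$ remains after the $k-1$ largest eigenvalues are removed. Theorem 4.1 states that, for every $\epsilon>18/k$,
$$\sup_{0<\alpha<1}\big|\mathbb P\{R_n\le\hat z_\alpha\}-\alpha\big|\le C\,\Gamma\,n^{-1+\epsilon},$$
where $C$ does not depend on $d$. Theorem 4.2 compares the two laws in Kolmogorov distance after centring at the bootstrap median. Proposition 5.3 gives the lower bounds.

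The method requires $k\ge19$, and it improves on the rate $n^{-1/2}$ when $k\ge37$. In the non-degenerate sub-exponential setting of Kroshnin et al. [2021b], this means $d\ge7$. We do not remove the factor $n^\epsilon$ or the dependence of $C$ on the condition number of $Q_*$.

Half-sampling and antithetic resampling are classical devices [McCarthy, 1969, Hall, 1989]. The contribution here is the analysis of their accuracy for barycenters.

### 1.3. Proofs in a nutshell

For $Q\in\mathbb H_{++}(d)$ let $T_Q^S=S^{1/2}(S^{1/2}QS^{1/2})^{-1/2}S^{1/2}$ be the optimal map, with the inverse taken on the range of $S$. Let $\boldsymbol{dT}_Q^S$ be its derivative in $Q$. The function $d_{\rm B}^2(\cdot,S)$ is convex with gradient $I-T_Q^S$, and $\mathbb ET_{Q_*}^{S_1}=I$ [Kroshnin et al., 2021a]. Define
$$\boldsymbol F=-\mathbb E\,\boldsymbol{dT}_{Q_*}^{S_1},\qquad X_i=\boldsymbol F^{-1}\big(T_{Q_*}^{S_i}-I\big),\qquad\boldsymbol\Xi=\mathbb E\,X_1\otimes X_1.$$
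For a covariance operator with eigenvalues $\lambda_1\ge\lambda_2\ge\dots$, let $\Lambda_r^2=\sum_{j\ge r}\lambda_j^2$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_p$ for the operator, Frobenius and $L^p$ norms.

Coverage is unchanged by rescaling the data, so we take $\|Q_*\|=1$. Throughout Sections 2–4 we assume $d\le n$ and the following.

**(F)** $\|Q_*^{-1}\|\le L$ and $\|\boldsymbol F^{-1}\|\le L$.

**(M)** For every $p\ge2$, the $L^p$ norms of $\|S_1\|$, $\|X_1\|$ and $u_1$ are at most $L_p$. Moreover, $\|\langle X_1,B\rangle\|_p\le L_p\|\langle X_1,B\rangle\|_2$ for all $B\in\mathbb H(d)$.

**(Λ)** $\Lambda_k(\boldsymbol\Xi)\ge\Lambda_1(\boldsymbol\Xi)/L>0$ for an integer $k\ge19$.

The proof has three steps. First, after a common rescaling,
$$R_n^2\approx\hat m+V_n,\qquad R_u^2\approx\hat m+V_u.$$
The location $\hat m$ may fluctuate by $\gamma/\sqrt n$. It is the same random variable in both worlds, so it cancels in the coverage event. Standard weights add a further fluctuation of this size to $V_u$, whereas antithetic weights do not.

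Second, $V_n$ and $V_u$ are degenerate $U$-statistics of order two with perturbations of orders one and three. By parity, these perturbations affect the law only at second order.

Third, the error of the bootstrap quantile is essentially a sample mean. It can therefore be treated as one more perturbation of order one.

**Remark 1.1 (Notation).** The constants $c,C>0$ depend only on $k$, $L$, $(L_p)$ and fixed exponents. We may assume that $n$ exceeds such a constant.

We write $\zeta=\widetilde O(a)$ if $\|\zeta\|_p\le C_{p,\eta}n^\eta a$ for all $p\ge2$ and $\eta>0$. For matrices this refers to the Frobenius norm. Such bounds multiply by Hölder's inequality and are preserved by conditional expectations. An event is *negligible* if its probability is at most $C_Dn^{-D}$ for every $D$. If $\zeta=\widetilde O(a)$, then $\{|\zeta|>n^\eta a\}$ is negligible for every $\eta>0$.

Put $w_i=u_i-1$ and $\xi_i=(S_i,w_i)$. A function of several $\xi_i$ is *canonical* if integrating out any one argument gives zero. The symbol $\sum^{\ne}$ denotes a sum over distinct indices. Finally,
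$$\nu=\sqrt{\operatorname{tr}\boldsymbol\Xi},\qquad\tau=n^{3/k},\qquad\Delta=\Gamma\tau^6/n.$$
We have $\nu^2\le d\,\mathbb E\|X_1\|^2\le Cn$. We assume $\Delta\le1$, since otherwise the theorems are trivial.

## 2. On second-order geometry of Bures–Wasserstein barycenters

The first three lemmas are proved in Appendix A.

**Lemma 2.1 (Expansion of OT maps).** *Let $S\in\mathbb H_+(d)$ and $\|\Theta\|\le1/(2L)$. Then*
$$\boldsymbol F^{-1}\big(T^S_{Q_*+\Theta}-T^S_{Q_*}\big)=-\boldsymbol J_S\Theta+\boldsymbol B_S(\Theta,\Theta)+\boldsymbol R_S(\Theta),$$
*where $\boldsymbol J_S=-\boldsymbol F^{-1}\boldsymbol{dT}^S_{Q_*}$ and $\boldsymbol B_S$ is symmetric and bilinear. The operator norms of $T^S_{Q_*}$, $\boldsymbol{dT}^S_{Q_*}$ and $\boldsymbol J_S$ are at most $c_S=C\|S\|^{1/2}$, and*
$$\|\boldsymbol B_S(\Theta,\Theta')\|_F\le c_S\|\Theta\|\|\Theta'\|_F,\qquad\|\boldsymbol R_S(\Theta)\|_F\le c_S\|\Theta\|^2\|\Theta\|_F,$$
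$$\|\boldsymbol{dT}^S_{Q_*+\Theta}-\boldsymbol{dT}^S_{Q_*}\|\le c_S\|\Theta\|.$$

We abbreviate $\boldsymbol J_i=\boldsymbol J_{S_i}$ and $\boldsymbol B=\mathbb E\boldsymbol B_{S_1}$. Note that $\mathbb E\boldsymbol J_i=\boldsymbol I$.

**Lemma 2.2 (Expansion of the distance).** *There are an operator $\boldsymbol A$ with $\|\boldsymbol A\|,\|\boldsymbol A^{-1}\|\le C$ and a real trilinear form $\boldsymbol c$ with the following properties. If $r=\|\Theta_1\|+\|\Theta_2\|\le1/(2L)$ and $D=\Theta_1-\Theta_2$, then*
$$\big|\rho^2(Q_*+\Theta_1,Q_*+\Theta_2)-\|\boldsymbol AD\|_F^2-\boldsymbol c(D,D,\Theta_1+\Theta_2)\big|\le Cr^2\|D\|_F^2.$$
*Moreover, $|\boldsymbol c|$ is at most $C$ times the product of the operator norm of any one argument and the Frobenius norms of the other two.*

**Lemma 2.3 (Expansion of barycenters).** *Let $v_i=1+sw_i$, where $s\in\{0,1\}$, or $s=-1$ in the antithetic scheme. Put $\bar X_v=\frac1n\sum v_iX_i$ and $\bar{\boldsymbol J}_v=\frac1n\sum v_i\boldsymbol J_i-\boldsymbol I$. Then $\|\bar X_v\|$, $\|\bar{\boldsymbol J}_v\|$ and $\|\bar X_v\|_F/\nu$ are $\widetilde O(n^{-1/2})$. Outside a negligible event, $\|Q_v-Q_*\|=\widetilde O(n^{-1/2})$ and*
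$$Q_v-Q_*=\bar X_v-\bar{\boldsymbol J}_v\bar X_v+\boldsymbol B(\bar X_v,\bar X_v)+\widetilde O(\nu n^{-3/2}).$$

Now set
$$\sigma=\Lambda_1(\boldsymbol A\boldsymbol\Xi\boldsymbol A^*),\qquad Y_i=\sigma^{-1/2}\boldsymbol AX_i,\qquad W_n=R_n^2/\sigma,\qquad W_u=R_u^2/\sigma,$$
and let $\boldsymbol K$ be the covariance of $Y_1$. By the min-max principle, the ordered eigenvalues of $\boldsymbol A\boldsymbol\Xi\boldsymbol A^*$ and $\boldsymbol\Xi$ agree up to constant factors. Hence
$$\sigma\asymp\Lambda_1(\boldsymbol\Xi),\qquad\nu^2/\sigma\asymp\gamma,\qquad\Lambda_1(\boldsymbol K)=1,\qquad\Lambda_k(\boldsymbol K)\ge c.\tag{2.1}$$

**Lemma 2.4 (Common location of the two worlds).** *There is a function $\hat m$ of the sample such that, outside a negligible event,*
$$W_n=\hat m+V_n+\widetilde O(\gamma/n),\qquad W_u=\hat m+V_u+\widetilde O(\gamma/n),$$
*where*
$$V_n=\frac1n\sum^{\ne}_{i,j}\langle Y_i,Y_j\rangle+\frac1n\sum_ig_0(S_i)+\frac1{n^2}\sum^{\ne}_{i,j,l}f_0(S_i,S_j,S_l),$$
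$$V_u=\frac1n\sum^{\ne}_{i,j}w_iw_j\langle Y_i,Y_j\rangle+\frac1n\sum_ig_u(\xi_i)+\frac1{n^2}\sum^{\ne}_{i,j,l}w_iw_j(f_1+w_lf_2)(S_i,S_j,S_l).$$
*All summands are canonical. The kernels $f_0,f_1,f_2$ at $(S_1,S_2,S_3)$ are $\widetilde O(1)$. The variables $g_0(S_1)$ and $g_u(\xi_1)$ are $\widetilde O(\sqrt\Gamma)$, and $\mathbb E_ug_u(\xi_1)=0$.*

*Proof.* Put
$$x=\tfrac1n\textstyle\sum X_i,\quad y=\tfrac1n\sum w_iX_i,\quad\boldsymbol j=\tfrac1n\sum(\boldsymbol J_i-\boldsymbol I),\quad\boldsymbol h=\tfrac1n\sum w_i\boldsymbol J_i.$$
By Lemma 2.3, up to errors $\widetilde O(\nu n^{-3/2})$,
$$\begin{aligned}Q_n-Q_*&=x-\boldsymbol jx+\boldsymbol B(x,x),\\ \tfrac12(Q_u-Q_{2-u})&=y-\boldsymbol jy-\boldsymbol hx+2\boldsymbol B(y,x),\\ Q_u-Q_n&=y-\boldsymbol jy-\boldsymbol hx+2\boldsymbol B(y,x)-\boldsymbol hy+\boldsymbol B(y,y).\end{aligned}$$
The second-order terms are $\widetilde O(\nu/n)$. Insert these expansions into Lemma 2.2, where $\Theta_1+\Theta_2$ equals $x$, $2x$ and $2x+y$ respectively, up to $\widetilde O(\nu/n)$. When a second-order term enters $\boldsymbol c$, use the operator norm on one of the other arguments. All terms beyond the cubic ones then contribute $\widetilde O(\nu^2/n^2)$, which becomes $\widetilde O(\gamma/n)$ after multiplication by $n/\sigma$.

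Write $[D,D']=\langle\boldsymbol AD,\boldsymbol AD'\rangle/\sigma$, and define at $(S_1,S_2,S_3)$
$$\begin{aligned}b&=2[X_1,\boldsymbol B(X_2,X_3)]+\boldsymbol c(X_1,X_2,X_3)/\sigma,\\ f_0&=-2[X_1,(\boldsymbol J_3-\boldsymbol I)X_2]+b,\\ f_1&=-2[X_1,(\boldsymbol J_3-\boldsymbol I)X_2]-2[X_1,\boldsymbol J_2X_3]+2b.\end{aligned}$$
Let $f_2=0$ in the antithetic scheme and $f_2=-2[X_1,\boldsymbol J_3X_2]+b$ in the standard one. Up to $\widetilde O(\gamma/n)$, we have obtained
$$W_n=\frac1n\sum_{i,j}\langle Y_i,Y_j\rangle+\frac1{n^2}\sum_{i,j,l}f_0,\qquad W_u=\frac1n\sum_{i,j}w_iw_j\langle Y_i,Y_j\rangle+\frac1{n^2}\sum_{i,j,l}w_iw_j(f_1+w_lf_2).$$
The kernels, with their weights included, are canonical.

Given a suitable one of its three arguments, each term of $f_0,f_1,f_2$ is a bilinear form of norm $\widetilde O(1/\sigma)$ in the other two $X$'s. By (A.1) and (2.1), the kernels are $\widetilde O(1)$ at distinct indices and $\widetilde O(\gamma)$ at arbitrary indices.

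We now remove the diagonals by Lemma A.1(ii), again with error $\widetilde O(\gamma/n)$. Let $\mathbb E'$ integrate over an independent $S'\sim P$. The three cubic sums leave sample means of $\ell_0(S_i)$, $\ell_1(S_i)$ and $w_i\ell_2(S_i)$, where
$$\ell_r(S)=\mathbb E'\big[f_r(S',S',S)+f_r(S',S,S')+f_r(S,S',S')\big]\quad(r=0,2),\qquad\ell_1(S)=\mathbb E'f_1(S',S',S).$$
Here we used $\mathbb Ew_1=0$ and $\mathbb Ew_1^2=1$. The stated decompositions hold with
$$\hat m=\frac1n\sum_i\big(\|Y_i\|_F^2+\ell_1(S_i)\big),\qquad g_0=\ell_0-\ell_1,\qquad g_u(\xi_i)=(w_i^2-1)\|Y_i\|_F^2+w_i\ell_2(S_i).$$
Thus $g_u=0$ in the antithetic scheme and $g_u=\widetilde O(\gamma)$ in the standard one.

It remains to bound $g_0$. The term $-2\mathbb E'[X',(\boldsymbol J_S-\boldsymbol I)X']$ occurs in both $\ell_0$ and $\ell_1$, and cancels. Each remaining term of $g_0(S_1)$ is a linear functional of $X_1$ of norm at most
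$$C\sigma^{-1}\,\mathbb E\big[\|X_1\|_F(1+\|X_1\|+\|\boldsymbol J_1\|)\big]\le C\nu/\sigma.$$
By (M), $\|g_0(S_1)\|_p\le C_p\|\boldsymbol\Xi\|^{1/2}\nu/\sigma\le C_p\sqrt\gamma$. □

## 3. Gaussian approximation

Let $Z\sim\mathcal N(0,\boldsymbol K)$. Denote by $G$ and $\varphi$ the distribution function and the characteristic function of $\|Z\|_F^2-\operatorname{tr}\boldsymbol K$. Put $\beta=\min(G,1-G)$.

### 3.1. Key lemmas

Both lemmas of this subsection are proved in Appendix B.

**Lemma 3.1 (The limit law).**

1. *$|\varphi(t)|\le C(1+|t|)^{-k/2}$, and $\sup|G^{(j)}|\le C$ for $1\le j<k/2$.*
2. *$G'\ge\beta/10$.*
3. *With $\varrho=\tau^{-3/4}$, we have $G(x+3\varrho)-G(x-3\varrho)\le C(\beta(x)+1/n)$ for all $x$.*

Call a statistic *regular* if it has the form
$$V=\frac1n\sum^{\ne}_{i,j}\langle\zeta_i,\zeta_j\rangle+\frac1n\sum_ig(\xi_i)+\frac1{n^2}\sum^{\ne}_{i,j,l}f(\xi_i,\xi_j,\xi_l).$$
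Here either $\zeta_i=Y_i$ for all $i$ or $\zeta_i=w_iY_i$ for all $i$. The kernels are canonical, with $g(\xi_1)=\widetilde O(\tau^2\sqrt\Gamma)$ and $f(\xi_1,\xi_2,\xi_3)=\widetilde O(1)$. In particular, $V_n$ and $V_u$ are regular.

**Lemma 3.2 (Second-order Gaussian approximation).** *Every regular statistic satisfies* $\sup_x|\mathbb P\{V\le x\}-G(x)|=\widetilde O(\Delta)$.

### 3.2. The real world

**Corollary 3.3.** *Let $s=\frac1n\sum_ig(S_i)$, where $g(S_1)$ is centred and $\widetilde O(\tau^2)$. Then*
$$\sup_x\big|\mathbb P\{W_n-\hat m+s\le x\}-G(x)\big|=\widetilde O(\Delta).$$

*Proof.* Apply Lemma 3.2 to the regular statistic $V_n+s$. Since $G'\le C$, the remainder in Lemma 2.4 costs $\widetilde O(\gamma/n)$. □

### 3.3. The bootstrap world

Let $\hat G(x)=\mathbb P_u\{W_u-\hat m\le x\}$. The next lemma identifies the leading random part of $\hat G-G$. It is proved in Appendix C.

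**Lemma 3.4 (Linearization of the bootstrap law).** *There is a smooth function $\Phi$, depending on the sample, with $\sup|\Phi''|\le C\tau^2$ and the following properties.*

1. *With probability at least $1-C/n$, $\sup|\hat G-\Phi|\le C\Delta$.*
2. *For each $x$ with $\beta(x)\ge\Delta$ there is a centred $g_x(S_1)=\widetilde O(\tau^2)$ such that, with $s_x=\frac1n\sum_ig_x(S_i)$,*
$$\Phi(x)=G(x)+G'(x)s_x+\widetilde O(\Delta),\qquad\Phi'(x)=G'(x)+\widetilde O\big(\tau\Delta+\tau^3n^{-1/2}\big).$$

*The constants do not depend on $x$.*

## 4. Non-asymptotic accuracy of the multiplier bootstrap

**Theorem 4.1 (Coverage).** *Let (F), (M) and (Λ) hold, let $d\le n$, and let $\epsilon>18/k$. For both choices of $\rho$,*
$$\sup_{0<\alpha<1}\Big|\mathbb P\big\{\sqrt n\,\rho(Q_n,Q_*)\le\hat z_\alpha\big\}-\alpha\Big|\le\begin{cases}C\gamma^2n^{-1+\epsilon}&\text{for the standard scheme,}\\ C\gamma\,n^{-1+\epsilon}&\text{for the antithetic scheme.}\end{cases}$$
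*Here $\gamma\le d$, and $C$ depends only on $\epsilon$, $k$, $L$ and $(L_p)$.*

*Proof.* Put $\Delta_\epsilon=\Gamma n^{-1+\epsilon}=n^{\epsilon-18/k}\Delta$. We may assume $\Delta_\epsilon\le1/10$. The coverage event is $\{W_n-\hat m\le\hat q_\alpha\}$, where $\hat q_\alpha=\inf\{x:\hat G(x)\ge\alpha\}$.

Fix $x$ with $\beta(x)\ge\Delta_\epsilon$. We have $s_x=\widetilde O(\tau^2n^{-1/2})$ and $\tau^3\le\sqrt n$. Taylor's formula and Lemma 3.4 give
$$\Phi(x-s_x)=\Phi(x)-s_x\Phi'(x)+O(\tau^2s_x^2)=G(x)+\widetilde O(\Delta).$$
Hence $|\hat G(x-s_x)-G(x)|<\Delta_\epsilon$ with probability at least $1-C/n$.

For $\alpha\in[2\Delta_\epsilon,1-2\Delta_\epsilon]$, apply this at $x_\pm=G^{-1}(\alpha\pm\Delta_\epsilon)$. With probability at least $1-C/n$,
$$x_--s_{x_-}\le\hat q_\alpha\le x_+-s_{x_+}.\tag{4.1}$$
By Corollary 3.3, the coverage probability is at most
$$\mathbb P\{W_n-\hat m+s_{x_+}\le x_+\}+C/n\le\alpha+C\Delta_\epsilon.$$
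The same argument at $x_-$ shows that it is at least $\alpha-C\Delta_\epsilon$. The remaining values of $\alpha$ follow because coverage is monotone in $\alpha$. □

**Theorem 4.2 (Kolmogorov distance).** *Under the assumptions of Theorem 4.1, with probability at least $1-C/n$,*
$$\sup_{z\in\mathbb R}\Big|\mathbb P_u\{R_u^2-\hat z_{1/2}^2\le z\}-\mathbb P\{R_n^2-\hat z_{1/2}^2\le z\}\Big|\le C\big(n^{-1/2+\epsilon/3}+\Gamma n^{-1+\epsilon}\big).$$

*Proof.* Let $\delta_n=n^{-1/2+\epsilon/3}+\Delta_\epsilon$ and $q=G^{-1}(1/2)$, and take $\alpha=1/2$ in (4.1). Lemma 3.1(2) gives $|x_\pm-q|\le C\Delta_\epsilon$. By Corollary 3.3, uniformly in $x$,
$$\mathbb P\{W_n-\hat m-\hat q_{1/2}\le x\}=G(q+x)+O(\Delta_\epsilon).$$

The bootstrap counterpart of this probability is $\hat G(\hat q_{1/2}+x)$. Apply Lemma 3.4 at the points $G^{-1}(j\Delta_\epsilon)$, $1\le j\le\Delta_\epsilon^{-1}-1$, of which there are at most $n$. A union bound and monotonicity give $\sup|\hat G-G|\le C\delta_n$ with probability at least $1-C/n$. By (4.1), $|\hat q_{1/2}-q|\le C\delta_n$ with the same probability. Since $G'\le C$, the claim follows. □

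## 5. Sub-Gaussian case and sharpness

We first compare with the setting of Kroshnin et al. [2021b]. Let $\boldsymbol\Sigma$ be the covariance of $T_{Q_*}^{S_1}$.

**Corollary 5.1 (Fixed distribution).** *Suppose that $\operatorname{tr}S_1$ and $u_1$ have moments of all orders and that $k=\operatorname{rank}\boldsymbol\Sigma\ge19$. Then both schemes have coverage error $O(n^{-1+\epsilon})$, uniformly in $\alpha$, for every $\epsilon>18/k$.*

For invertible $\boldsymbol\Sigma$ the rate is $n^{-1+18/d^2+o(1)}$. In the next model the constants are also uniform in $d$.

**Proposition 5.2 (Sub-Gaussian deformations).** *Let $S=(I+E)Q_*(I+E)$, where $\|Q_*\|=1$ and $E\in\mathbb H(d)$ is centred, with $\|E\|\le1/2$ and covariance $\boldsymbol\Sigma\ne0$. Assume*
$$\|Q_*^{-1}\|\le L_0,\qquad\|\boldsymbol\Sigma\|\le L_0/d,\qquad\Lambda_k(\boldsymbol\Sigma)\ge\Lambda_1(\boldsymbol\Sigma)/L_0,$$
*and $\|\langle E,B\rangle\|_{\psi_2}\le L_0\|\langle E,B\rangle\|_2$ for all $B$. If $u_1$ has all moments, then (F), (M) and (Λ) hold with constants depending only on $L_0$ and the law of $u_1$.*

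For a discrete example, let $\mathsf W$ be a real symmetric matrix of independent signs. Choose an absolute constant $c_0$ with $\mathbb P\{\|\mathsf W\|>c_0\sqrt d\}\le1/12$, and take
$$E=\frac{\mathsf W\,\mathbf 1\{\|\mathsf W\|\le c_0\sqrt d\}}{2c_0\sqrt d}.$$
Rademacher sums have kurtosis at most $3$, so the truncation keeps at least half the variance of every linear functional. Thus $\boldsymbol\Sigma$ has $d(d+1)/2$ non-zero eigenvalues, all of order $1/d$, and $\gamma\asymp d$. As $d\to\infty$, any fixed $k$ is allowed, and hence any $\epsilon>0$.

**Proposition 5.3 (Lower bounds).** *Consider the class of Proposition 5.2 with $Q_*=I$, a sufficiently large absolute constant $L_0$, and $\sqrt{2k}\le d\le n$.*

1. *For all large $n$ and every such $d$, the class contains a law for which the antithetic scheme has $\sup_\alpha|\mathbb P\{R_n\le\hat z_\alpha\}-\alpha|\ge cd/n$.*
2. *Let $d^2/n\to\infty$. Fix a weight law with all moments for which $|u_1-2|$ is not almost surely constant. There is a sequence of laws in the class along which the coverage of the standard scheme tends to $1$ for $\alpha>1/2$ and to $0$ for $\alpha<1/2$.*

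Part 2 includes exponential, Poisson and Bernoulli weights. The three statements of this section are proved in Appendix D.

## APPENDIX A: GEOMETRY OF THE BURES–WASSERSTEIN SPACE

We begin with moment bounds. Let $X,X'$ be independent centred vectors with covariance $\boldsymbol\Psi$, whose linear functionals satisfy a moment equivalence as in (M). For a fixed operator $\boldsymbol M$,
$$\big\|\|\boldsymbol MX\|_F\big\|_p\le C_p(\operatorname{tr}\boldsymbol M\boldsymbol\Psi\boldsymbol M^*)^{1/2},\qquad\|\langle X,\boldsymbol MX'\rangle\|_p\le C_p\|\boldsymbol M\|\Lambda_1(\boldsymbol\Psi).\tag{A.1}$$
The first bound is Minkowski's inequality in $L^{p/2}$, applied to the squared coordinates. For the second, condition on $X'$, apply the first bound to $\boldsymbol\Psi^{1/2}\boldsymbol M$, and use $\operatorname{tr}(\boldsymbol\Psi\boldsymbol M\boldsymbol\Psi\boldsymbol M^*)\le\|\boldsymbol M\|^2\operatorname{tr}\boldsymbol\Psi^2$.

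We also use Burkholder's inequality for Hilbert-valued martingale differences $D_j$ and $p\ge2$:
$$\Big\|\sum_jD_j\Big\|_p\le C_p\Big(\sum_j\|D_j\|_p^2\Big)^{1/2}.\tag{A.2}$$

**Lemma A.1 (Canonical sums).** *The kernels below may be Hilbert-valued.*

*(i) Let $h_I$, $|I|=r$, be canonical functions of independent variables indexed by $I$. Then $\|\sum_Ih_I\|_p\le C_{p,r}(\sum_I\|h_I\|_p^2)^{1/2}$.*

*(ii) Let $f$ be canonical, with $f(\xi_i,\xi_j,\xi_l)=\widetilde O(a)$ for all $i,j,l$. Put $f^\flat(z)=\mathbb E[f(\xi_1,\xi_1,z)+f(\xi_1,z,\xi_1)+f(z,\xi_1,\xi_1)]$. Then $f^\flat(\xi_1)$ is centred, and*
$$\sum_{i,j,l}f(\xi_i,\xi_j,\xi_l)=\sum^{\ne}_{i,j,l}f(\xi_i,\xi_j,\xi_l)+n\sum_lf^\flat(\xi_l)+\widetilde O(na).$$

*Proof.* (i) Group the terms by $j=\max I$ and apply (A.2). Then condition on the $j$th variable and use induction on $r$, followed by Minkowski's inequality in $L^{p/2}$.

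(ii) The terms with $i=j=l$ sum to $\widetilde O(na)$. For $i=j\ne l$, subtract $\mathbb E[f(\xi_i,\xi_i,\xi_l)\mid\xi_l]$. The differences are canonical of order two, so they sum to $\widetilde O(na)$ by (i). Treat the other two diagonals in the same way. The subtracted terms total $(n-1)\sum_lf^\flat(\xi_l)$, and replacing $n-1$ by $n$ costs $\widetilde O(na)$. □

*Proof of Lemma 2.1.* Put $\Pi_t(Q,S)=S^{1/2}(S^{1/2}QS^{1/2}+t^2I)^{-1}S^{1/2}$. The identity $\lambda^{-1/2}=\frac2\pi\int_0^\infty(\lambda+t^2)^{-1}dt$ gives
$$T_Q^S=\frac2\pi\int_0^\infty\Pi_t\,dt,\qquad-\boldsymbol{dT}_Q^S(D)=\frac2\pi\int_0^\infty\Pi_tD\Pi_t\,dt.\tag{A.3}$$
We have $0\preccurlyeq\Pi_t\preccurlyeq Q^{-1}$ and $\Pi_t\preccurlyeq S/t^2$. At $Q=Q_*$, therefore, $\|\Pi_t\|\le L$ and $\int_0^\infty\|\Pi_t\|dt\le2\sqrt{L\|S\|}$. The Neumann series yields
$$T_{Q_*+\Theta}^S=\sum_{r\ge0}(-1)^r\frac2\pi\int_0^\infty\Pi_t(\Theta\Pi_t)^r\,dt.$$
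After applying $\boldsymbol F^{-1}$, define $\boldsymbol B_S$ by polarizing the term $r=2$, and $\boldsymbol R_S$ by the terms $r\ge3$. All the bounds follow term by term, with one factor in Frobenius norm and the others in operator norm. □

*Proof of Lemma 2.2.* For the Frobenius distance take $\boldsymbol A=\boldsymbol I$ and $\boldsymbol c=0$.

For $d_{\rm B}$, put $S=Q_*+\Theta_2$. The function $d_{\rm B}^2(\cdot,S)$ and its gradient vanish at $S$. By (A.3),
$$d_{\rm B}^2(S+D,S)=\frac2\pi\int_0^1(1-s)\int_0^\infty\operatorname{tr}(\Pi_tD\Pi_tD)\,dt\,ds,\qquad\Pi_t=(S+sD+t^2S^{-1})^{-1}.$$
Let $\Pi_t^0=(Q_*+t^2Q_*^{-1})^{-1}$. Both $\Pi_t$ and $\Pi_t^0$ have norm at most $C/(1+t^2)$. The resolvent identity gives, in operator norm,
$$\Pi_t=\Pi_t^0-\Pi_t^0\big(\Theta_2+sD-t^2Q_*^{-1}\Theta_2Q_*^{-1}\big)\Pi_t^0+O\big(r^2/(1+t^2)\big).$$
Consequently,
$$d_{\rm B}^2(S+D,S)=\|\boldsymbol AD\|_F^2+\boldsymbol c_1(D,D,\Theta_1)+\boldsymbol c_2(D,D,\Theta_2)+O(r^2\|D\|_F^2),$$
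with $\boldsymbol A=(-\frac12\boldsymbol{dT}_{Q_*}^{Q_*})^{1/2}$. The eigenvalues of $\boldsymbol A^2$ are $1/(2q_i+2q_j)\in[1/4,L/4]$, where $q_i$ are the eigenvalues of $Q_*$.

The forms $\boldsymbol c_1,\boldsymbol c_2$ are real parts of absolutely convergent integrals of traces. In each trace the three arguments are separated by fixed matrices. They therefore satisfy the stated bound with the operator norm in any position. Finally, interchange $\Theta_1$ and $\Theta_2$ and average the two expansions. This proves the lemma with $\boldsymbol c=(\boldsymbol c_1+\boldsymbol c_2)/2$. □

*Proof of Lemma 2.3.* For fixed square matrices $M_i$ of size at most $n^2$ and independent signs $\varepsilon_i$, Tropp [2012] gives
$$\mathbb P\Big\{\Big\|\sum\varepsilon_iM_i\Big\|\ge t\Big\}\le2n^2\exp\Big(-\frac{t^2}{2\sum\|M_i\|^2}\Big).$$
Together with symmetrization and (M), this bounds $\|\bar X_v\|$ and $\|\bar{\boldsymbol J}_v\|$. The bound on $\|\bar X_v\|_F$ follows from (A.1) and (A.2). Thus
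$$M:=1+\sqrt n\big(\|\bar X_v\|+\|\bar{\boldsymbol J}_v\|+\|\bar X_v\|_F/\nu\big)+\frac1n\sum v_i\|S_i\|^{1/2}=\widetilde O(1).$$
We work on the event $\{M\le n^{1/20}\}$, whose complement is negligible.

Let $\bar{\boldsymbol B}_v=\frac1n\sum v_i\boldsymbol B_{S_i}$ and $\bar{\boldsymbol R}_v=\frac1n\sum v_i\boldsymbol R_{S_i}$. With $\Theta=\bar X_v+E$, the stationarity equation at $Q_*+\Theta$ is
$$E=-\bar{\boldsymbol J}_v\Theta+\bar{\boldsymbol B}_v(\Theta,\Theta)+\bar{\boldsymbol R}_v(\Theta).\tag{A.4}$$
Consider the ball $\|E\|_F\le r:=C_0M^3\nu/n$. Since $\nu\le C\sqrt n$, on this ball
$$\|\Theta\|\le CC_0M^3n^{-1/2},\qquad\|\Theta\|_F\le2M\nu n^{-1/2}.$$
The Frobenius norm of the right side of (A.4) is at most
$$\frac{2M^2\nu}n+CM\Big(\frac{M^2\nu}n+\frac{2Mr}{\sqrt n}+r^2+\|\Theta\|^2\|\Theta\|_F\Big)\le\frac{C_1M^3\nu}n+\frac{C_1C_0M^5}{\sqrt n}\,r.$$
For $C_0=2C_1$ and large $n$, this is at most $r$. Brouwer's theorem gives a solution in the ball.

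At that solution, the Hessian of $\frac1n\sum v_id_{\rm B}^2(\cdot,S_i)$ is $\boldsymbol F+\boldsymbol F\bar{\boldsymbol J}_v+O(M\|\Theta\|)$, which is positive definite. By convexity, $Q_*+\Theta$ is the unique minimizer $Q_v$.

Substituting $E=\widetilde O(\nu/n)$ into (A.4) gives
$$E=-\bar{\boldsymbol J}_v\bar X_v+\bar{\boldsymbol B}_v(\bar X_v,\bar X_v)+\widetilde O(\nu n^{-3/2}).$$
Finally,
$$(\bar{\boldsymbol B}_v-\boldsymbol B)(\bar X_v,\bar X_v)=n^{-3}\sum_{i,j,l}(v_i\boldsymbol B_{S_i}-\boldsymbol B)(v_jX_j,v_lX_l).$$
The kernel is canonical and is $\widetilde O(\nu)$ at all indices. By Lemma A.1, this expression is $\widetilde O(\nu n^{-3/2})$. □

## APPENDIX B: GAUSSIAN APPROXIMATION

*Proof of Lemma 3.1.* Let $\lambda_j$ be the eigenvalues of $\boldsymbol K$. Summing over distinct indices one at a time and using (2.1), we obtain for $s>0$
$$\prod_j(1+s\lambda_j^2)\ge\frac{s^k}{k!}\sum^{\ne}_{j_1,\dots,j_k}\lambda_{j_1}^2\cdots\lambda_{j_k}^2\ge\frac{s^k\Lambda_k^{2k}(\boldsymbol K)}{k!}\ge cs^k.\tag{B.1}$$
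Since $|\varphi(t)|=\prod_j(1+4t^2\lambda_j^2)^{-1/4}$, part 1 follows from (B.1) and Fourier inversion.

For part 2 we use Bobkov and Houdré [1997]. Suppose that a law on $\mathbb R$, with distribution function $F$, has a density bounded below by $h\min(F,1-F)$. Then every product power $\mu$ of this law satisfies
$$\mu^+(A)\ge\frac h{2\sqrt6}\min\{\mu(A),1-\mu(A)\},$$
where $\mu^+$ is the Euclidean boundary measure. For $\chi_1^2$ one may take $h=1/2$, because $\int_x^\infty y^{-1/2}e^{-y/2}dy\le2x^{-1/2}e^{-x/2}$. Apply the inequality to $A=\{y:\sum\lambda_j(y_j-1)\le x\}$. Since $\sum\lambda_j^2=1$, we have $\mu^+(A)=G'(x)$.

For part 3 take $j=\lceil k/2\rceil-1$. Finite differences of $G$ of order $j$ and step $h$ are at most $Ch^j$ in modulus. By monotonicity of $G$,
$$G(x+h)\le2^jG(x)+Ch^j,\qquad1-G(x-h)\le2^j(1-G(x))+Ch^j.$$
Set $h=3\varrho$ and note that $\varrho^j\le n^{-9/8+9/(4k)}\le1/n$. □

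### B.1. Low frequencies

The next proof differentiates in auxiliary weights attached to the observations, an idea taken from Götze [1985].

**Lemma B.1 (Parity).** *Let $U=\sum_{|I|=2}h_I$ and $N=\sum_{|I|\in\{1,3\}}h_I$ be canonical sums in at most $n$ independent variables, with $h_I=\widetilde O(n^{-|I|/2})$. For $r\in\{1,3\}$ and $|t|\le\tau$,*
$$\mathbb E\,N^re^{\mathrm itU}=\widetilde O(\tau^3n^{-1/2}).$$

*Proof.* For $s\in[-1,1]^n$, multiply each $h_I$ by $\prod_{i\in I}s_i$ to obtain $U(s)$ and $N(s)$. The function $\psi(s)=\mathbb E\,N(s)^re^{\mathrm itU(s)}$ satisfies $\psi(-s)=-\psi(s)$.

Both $U(s)$ and $N(s)$ are affine in $s_j$. Their slopes are centred in the $j$th variable, so $\partial_j\psi=0$ at $s_j=0$. By Lemma A.1, the slopes are $\widetilde O(n^{-1/2})$ and $N(s)=\widetilde O(1)$. Hence $\partial_j^3\psi=\widetilde O(\tau^3n^{-3/2})$ uniformly in $s$.

By Taylor's formula at $s_j=0$, changing $s_j$ from $1$ to $-1$ changes $\psi$ by $\widetilde O(\tau^3n^{-3/2})$. Changing all coordinates in turn gives $2\psi(1,\dots,1)=\widetilde O(\tau^3n^{-1/2})$. □

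**Lemma B.2.** *For regular $V$ and $|t|\le\tau$, we have $\mathbb Ee^{\mathrm itV}-\varphi(t)=\widetilde O(|t|\tau^5\Gamma/n)$.*

*Proof.* Write $V=U+\tau^2\sqrt{\Gamma/n}\,N$, where $U=\frac1n\sum^{\ne}\langle\zeta_i,\zeta_j\rangle$. By (A.1), Lemma B.1 applies to $U$ and $N$. A first-order expansion gives
$$\mathbb Ee^{\mathrm itV}-\mathbb Ee^{\mathrm itU}=\widetilde O\big(|t|\tau^5\sqrt\Gamma/n+t^2\tau^4\Gamma/n\big).$$

Replace the $\zeta_j$ one at a time by independent copies of $Z$. At step $j$ the statistic is $U_j+2n^{-1/2}\langle\zeta,M_j\rangle$. Here $\zeta$ is $\zeta_j$ or its replacement, $M_j$ is the sum of the other vectors divided by $\sqrt n$, and $U_j$ is independent of $\zeta$.

Expand the exponential to third order in $\zeta$. The terms of order at most two have the same expectation for both choices of $\zeta$, and the remainder is $\widetilde O(t^4n^{-2})$. For the cubic term, condition on $\zeta$ and apply Lemma B.1 with $N=\langle\zeta,M_j\rangle/\|\boldsymbol K^{1/2}\zeta\|_F$. The term vanishes if this denominator does. Since $\|\boldsymbol K^{1/2}\zeta\|_F=\widetilde O(1)$, the cubic term is $\widetilde O(|t|^3\tau^3n^{-2})$. All $n$ replacements together cost $\widetilde O(|t|\tau^5/n)$.

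For Gaussian vectors, diagonalize the traceless matrix $(\mathbf 1\mathbf 1^\top-I_n)/n$. The characteristic function of $U$ is then
$$\varphi(t-t/n)\,\varphi(-t/n)^{n-1}=\varphi(t)+O\big((|t|+t^2)/n\big),$$
because $G$ has mean $0$ and variance $2$. □

### B.2. High frequencies

We combine the symmetrization of Götze [1979] with a Taylor expansion in the higher-order terms, as in Bickel et al. [1986]. We use the following elementary fact. If $\mu$ is centred, with variance $\varsigma^2$ and $\|\mu\|_3\le C\varsigma$, then
$$|\mathbb Ee^{\mathrm i\theta\mu}|\le e^{-\theta^2\varsigma^2/4}\quad\text{whenever }|\theta|\varsigma\le c.\tag{B.2}$$

**Lemma B.3.** *Uniformly in $\tau\le|t|\le n/\tau^2$, every regular $V$ satisfies $|\mathbb Ee^{\mathrm itV}|^2=\widetilde O(n^{-3})$. In the same range, $\mathbb E|\mathbb E_ue^{\mathrm itV_u}|^2=\widetilde O(n^{-3})$.*

*Proof.* Fix $\eta\in(0,1/k]$ and set
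$$a=\big\lfloor\min(n/2,\,n^{2-2\eta}/t^2)\big\rfloor,\qquad\theta=t\sqrt{8a}/n.$$
Then $a\ge c\tau^3$ and $c\tau n^{-1/2}\le|\theta|\le Cn^{-\eta}$.

*Symmetrization.* Obtain $V'$ from $V$ by replacing $\xi_i$ with $\xi_i'$ for $i\le a$. For the first claim, $\xi_i'$ is an independent copy of $\xi_i$. For the second, $V=V_u$ and $\xi_i'=(S_i,w_i')$ with a fresh weight. By the conditional Jensen inequality, the quantity to be estimated is at most $\mathbb Ee^{\mathrm it(V-V')}$.

In both cases, the vectors $D_i=(\zeta_i-\zeta_i')/\sqrt2$ are i.i.d. and centred, have covariance $\boldsymbol K$, and satisfy the moment equivalence. Let $\mathcal G$ be generated by $(\xi_i,\xi_i')_{i\le a}$, and put $\bar D=a^{-1/2}\sum_{i\le a}D_i$. Sort the terms of $V-V'$ by the number of indices exceeding $a$:
$$t(V-V')=\Upsilon_0+\theta\sum_{j>a}\big(\langle\bar D,\zeta_j\rangle+e_j\big)+\Upsilon_2.$$
Here $\Upsilon_0$ is $\mathcal G$-measurable. The variable $e_j$ collects the cubic terms whose only index above $a$ is $j$, and $\Upsilon_2$ collects those with two such indices. Given $\mathcal G$, the summands in the middle are i.i.d. and centred. Lemma A.1 gives
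$$e_j=\widetilde O(\sqrt a/n)=\widetilde O(n^{-1/2}),\qquad\Upsilon_2=\widetilde O(|t|\sqrt a/n)=\widetilde O(n^{-\eta}).$$

*A good event.* Put $\varsigma^2=\langle\bar D,\boldsymbol K\bar D\rangle=\widetilde O(1)$ and $s=\tau n^{-\eta/2}$. Let $\mathcal E\in\mathcal G$ be the event
$$s^{-2}\le\varsigma^2\le n^\eta,\qquad\mathbb E(|e_n|^3\mid\mathcal G)\le n^{-3/4}.$$
Failure of either upper bound is negligible. For the lower bound, take $Z$ independent of $\bar D$. Then
$$\mathbb P\{\varsigma^2<s^{-2}\}\le\sqrt e\,\mathbb Ee^{-s^2\varsigma^2/2}=\sqrt e\,\mathbb Ee^{\mathrm is\langle Z,\bar D\rangle}.$$
Outside a negligible event, $\langle Z,\boldsymbol KZ\rangle\le n^\eta$, and then $s^2\langle Z,\boldsymbol KZ\rangle/a\le C/\tau$. Apply (B.2) to each $\langle Z,D_i\rangle$, conditionally on $Z$. Using (B.1), we get
$$\mathbb P(\mathcal E^c)\le C\prod_j(1+s^2\lambda_j^2/2)^{-1/2}+Cn^{-3}\le Cn^{-3+k\eta/2}.$$

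*Decay on the good event.* On $\mathcal E$, the conditional $L^3$ norm of $e_j$ is at most $n^{-1/4}=o(\varsigma)$, and $|\theta|\varsigma\le Cn^{-\eta/2}$. By (B.2), the conditional characteristic function $\psi$ of $\langle\bar D,\zeta_j\rangle+e_j$ satisfies
$$|\psi(\theta)|\le e^{-c\theta^2\varsigma^2}\le e^{-cn^{\eta-1}}.$$

Take $r=\lceil6/\eta\rceil$. Since $\mathbb E|\Upsilon_2|^r\le Cn^{-3}$, we may replace $e^{\mathrm i\Upsilon_2}$ by its Taylor polynomial of degree $r-1$. Multiply this polynomial out. Each resulting product involves at most $2r$ of the variables $\xi_j$ with $j>a$, and the $L^1$ norms of the products sum to at most $Cn^{3r}$. Integrating out the other $\xi_j$ produces, on $\mathcal E$, a factor of modulus at most $|\psi(\theta)|^{n/2-2r}\le e^{-cn^\eta}$.

Therefore $\mathbb Ee^{\mathrm it(V-V')}\le Cn^{-3+k\eta/2}$. Since $\eta$ is arbitrarily small, the lemma follows. □

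*Proof of Lemma 3.2.* Let $F_1$ be a distribution function, and let $F_2$ be a differentiable function of bounded variation with the same limits at $\pm\infty$. Let $\psi_1,\psi_2$ be their Fourier–Stieltjes transforms. Esseen's inequality [Petrov, 1975, Chapter V], with cut-off $n/\tau^2$, states that
$$\sup|F_1-F_2|\le C\int_{|t|\le n/\tau^2}\frac{|\psi_1(t)-\psi_2(t)|}{|t|}\,dt+\frac{C\tau^2}n\sup|F_2'|.\tag{B.3}$$
Apply it to the law of $V$ and to $G$. The range $|t|\le\tau$ contributes $\widetilde O(\Delta)$ by Lemma B.2. The rest of the integral is $\widetilde O(n^{-3/2})$ by Lemmas B.3 and 3.1(1). The last term is at most $C\Delta$. □

## APPENDIX C: BOOTSTRAP VALIDITY

**Lemma C.1 (Smooth functions).** *Let $\sup|\phi^{(j)}|\le C\tau^j$ for $0\le j\le4$. Put $\Psi=\mathbb E_u\phi(V_u)$ and $h(S_1)=n(\mathbb E[\Psi\mid S_1]-\mathbb E\Psi)$. Then*
$$h(S_1)=\widetilde O(\tau^2),\qquad\Psi=\mathbb E\Psi+\frac1n\sum_ih(S_i)+\widetilde O(\tau^4/n).$$

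*Proof.* Let $\mathbb E_j$ integrate over $w_j$ only. Write $V_u=V^{(1)}+A$, where $A$ consists of the terms containing the index $1$. Lemma A.1 gives $A=\widetilde O(n^{-1/2})$. Only cubic terms survive in $\mathbb E_1A$, so $\mathbb E_1A=\widetilde O(1/n)$. Thus
$$\Omega:=\mathbb E_1\phi(V_u)-\phi(V^{(1)})=\phi'(V^{(1)})\,\mathbb E_1A+\int_0^1(1-r)\,\mathbb E_1\big[A^2\phi''(V^{(1)}+rA)\big]dr\tag{C.1}$$
is $\widetilde O(\tau^2/n)$. Since $V^{(1)}$ is independent of $S_1$,
$$h(S_1)=n\big(\mathbb E[\Omega\mid S_1]-\mathbb E\Omega\big).\tag{C.2}$$
This proves the first claim.

Next write $V_u=V_0+A_1+A_2+B$, according to whether a term contains neither of the indices $1,2$, only $1$, only $2$, or both. For $j=1,2$, the same reasoning gives
$$A_j=\widetilde O(n^{-1/2}),\quad\mathbb E_jA_j=\widetilde O(n^{-1}),\quad B=\widetilde O(n^{-1}),\quad\mathbb E_jB=\widetilde O(n^{-3/2}).\tag{C.3}$$
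Moreover, $\mathbb E_1\mathbb E_2B=0$, since every term of $B$ is linear in $w_1$ or in $w_2$. Taylor's formula yields
$$\begin{aligned}&\phi(V_u)-\phi(V_0+A_1)-\phi(V_0+A_2)+\phi(V_0)\\&\quad=\phi'(V_0)B+\phi''(V_0)\big(A_1A_2+BA_1+BA_2\big)+\tfrac12\phi'''(V_0)\big(A_1^2A_2+A_1A_2^2\big)+\widetilde O(\tau^4n^{-2}).\end{aligned}$$
Apply $\mathbb E_1\mathbb E_2$. Since $A_1$ does not depend on $w_2$ and $A_2$ does not depend on $w_1$, (C.3) shows that the right side becomes $\widetilde O(\tau^4n^{-2})$.

Let $\mathsf D_i$ subtract from a function its average over $S_i$. The operator $\mathsf D_1\mathsf D_2$ annihilates the last three terms on the left. Hence $\mathsf D_i\mathsf D_j\Psi=\widetilde O(\tau^4n^{-2})$ for $i\ne j$. Finally,
$$\Psi-\mathbb E\Psi-\frac1n\sum_jh(S_j)=\sum_j\sum_{i<j}\mathbb E\big[\mathsf D_i\mathsf D_j\Psi\mid S_1,\dots,S_i,S_j\big].$$
Both the inner and the outer sum are sums of martingale differences. Two applications of (A.2) give the bound $\widetilde O(\tau^4/n)$. □

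*Proof of Lemma 3.4.* Fix an even real Schwartz function $\omega$ whose Fourier transform takes values in $[0,1]$ and equals $1$ on $[-1,1]$. Put $\omega_\tau(y)=\tau\omega(\tau y)$. Let $\hat G_V$ be the conditional distribution function of $V_u$, and define
$$\Phi(x)=(\hat G_V*\omega_\tau)(x)=\mathbb E_u\phi_x(V_u),\qquad\phi_x(v)=\int_{-\infty}^{\tau(x-v)}\omega(y)\,dy.$$
Then $|\Phi'|\le C\tau$ and $|\Phi''|\le C\tau^2$.

*Part 1.* The transforms of $\hat G_V$ and $\Phi$ agree on $[-\tau,\tau]$. By (B.3),
$$\sup|\hat G_V-\Phi|\le C\mathcal I+\frac{C\tau^3}n,\qquad\mathcal I=\int_{\tau\le|t|\le n/\tau^2}\frac{|\mathbb E_ue^{\mathrm itV_u}|}{|t|}\,dt.$$
Lemma B.3 gives $\mathbb E\mathcal I^2=\widetilde O(n^{-3})$, so $\mathbb P\{\mathcal I>\tau/n\}\le C/n$. By Lemma 2.4 and Markov's inequality, with probability at least $1-C/n$,
$$\mathbb P_u\{|W_u-\hat m-V_u|>\gamma\tau/n\}\le1/n.$$
Since $|\Phi'|\le C\tau$, these bounds give $\sup|\hat G-\Phi|\le C(\tau^3+\gamma\tau^2)/n\le C\Delta$.

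*Part 2: expansion.* By Lemma 3.2, $\sup|\mathbb E\hat G_V-G|=\widetilde O(\Delta)$. By Lemma 3.1(1) and Fourier inversion, convolution with $\omega_\tau$ changes $G$ by $O(n^{-3/2})$ and $G'$ by $O(\tau n^{-3/2})$. Hence
$$\mathbb E\Phi(x)=G(x)+\widetilde O(\Delta),\qquad\mathbb E\Phi'(x)=G'(x)+\widetilde O(\tau\Delta).$$
Lemma C.1, applied to $\phi(v)=\omega(\tau(x-v))$, gives $\Phi'(x)-\mathbb E\Phi'(x)=\widetilde O(\tau^3n^{-1/2})$. Applied to $\phi_x$, it gives
$$\Phi(x)=G(x)+\frac1n\sum_ih_x(S_i)+\widetilde O(\Delta).$$
Set $g_x=h_x/G'(x)$. By Lemma 3.1(2), it remains to show that $h_x(S_1)=\widetilde O(\tau^2\beta(x))$.

*Part 2: localization.* Use (C.1) with $\phi=\phi_x$, and let $\mathcal A=\{|V^{(1)}-x|\le2\varrho\}$. The event $\{|A|\ge\varrho\}$ is negligible. Outside it and outside $\mathcal A$, the arguments of $\phi_x'$ and $\phi_x''$ in (C.1) are at distance at least $\varrho$ from $x$. Since $\tau\varrho=\tau^{1/4}$ and $\omega$ is a Schwartz function, $\Omega\mathbf 1_{\mathcal A^c}=\widetilde O(n^{-3})$.

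By Lemmas 3.2 and 3.1(3), and because $\beta(x)\ge\Delta$,
$$\mathbb P(\mathcal A)\le\mathbb P\{|V_u-x|<3\varrho\}+C/n=\widetilde O(\beta(x)).$$
The event $\mathcal A$ is independent of $S_1$. For every $\eta\in(0,1)$, Hölder's inequality therefore gives
$$\mathbb E\big[|\Omega|\mathbf 1_{\mathcal A}\mid S_1\big]\le\mathbb P(\mathcal A)^{1-\eta}\,\mathbb E\big[|\Omega|^{1/\eta}\mid S_1\big]^\eta.$$
Here $\beta(x)^{-\eta}\le n^\eta$ and $\eta$ is arbitrary, so the left side is $\widetilde O(\beta(x)\tau^2/n)$. Now (C.2) gives the required bound. □

## APPENDIX D: SUB-GAUSSIAN CASE AND LOWER BOUNDS

*Proof of Corollary 5.1.* By (A.3), $-\boldsymbol{dT}_{Q_*}^S$ is positive semi-definite, and it is positive definite when $S$ is. Hence $\boldsymbol F$ is invertible and (F) holds. By Lemma 2.1, $\|X_1\|$ has all moments. The variables $\langle X_1,B\rangle$ form a finite-dimensional space, on which all $L^p$ norms are equivalent. This gives (M). Finally, $\operatorname{rank}\boldsymbol\Xi=k$ gives (Λ), and Theorem 4.1 applies. □

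*Proof of Proposition 5.2.* We have $T_{Q_*}^S=I+E$. Its mean is $I$, so $Q_*$ is the barycenter by convexity. The spectra of $S$ and $Q_*$ are bounded above and away from zero. By (A.3), $c\boldsymbol I\preccurlyeq\boldsymbol F\preccurlyeq C\boldsymbol I$, which gives (F).

The vector $X=\boldsymbol F^{-1}E$ inherits the moment equivalence and the spectral condition from $E$. For a unit vector $e\in\mathbb C^d$, the variable $e^*Xe$ has $\psi_2$ norm at most $C/\sqrt d$. A union bound over a $1/4$-net of the sphere with at most $9^{2d}$ points gives $\big\|\|X\|\big\|_p\le C_p$. □

*Proof of Proposition 5.3.* Let $N_i$ be independent standard Gaussian vectors in $\mathbb H(d)$, and take
$$E_i=\delta N_i\mathbf 1\{\|N_i\|_F\le\delta^{-1/2}\},\qquad S_i=(I+E_i)^2.$$
The covariance of $E_i$ is a multiple of the identity, asymptotic to $\delta^2\boldsymbol I$ as $\delta\to0$. For small $\delta$ this law belongs to the class.

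Fix $n$ and $d$, and let $\delta\to0$. If $\sum v_i>0$, the implicit function theorem gives
$$Q_v=I+2\delta\,\frac{\sum v_iN_i}{\sum v_i}+o(\delta).$$
Put $c_\rho=1$ for $d_{\rm B}$ and $c_\rho=2$ for the Frobenius distance. By Lemma 2.2, whenever the relevant weight sums are positive,
$$\frac{(R_n^2,R_u^2)}{(c_\rho\delta)^2}\longrightarrow\Big(n\Big\|\frac1n\sum N_i\Big\|_F^2,\ n\Big\|\sum a_iN_i\Big\|_F^2\Big).$$
The coefficients $a_i$ depend only on the weights and sum to zero. The limit can therefore be written as $(\chi,\vartheta\chi')$, where $\chi,\chi'$ are independent $\chi^2_{d^2}$ variables, independent of the weights, and $\vartheta=n\sum a_i^2$. With bars denoting sample means, direct computation gives
$$\vartheta=\frac1{1-\bar w^2}\quad\text{(antithetic)},\qquad\vartheta=\frac{\overline{w^2}-\bar w^2}{(1+\bar w)^2}\quad\text{(standard)}.$$

*Part 1.* The quantile transform gives $\int_0^1\mathbb P\{R_n\le\hat z_\alpha\}\,d\alpha=\mathbb P\{R_n\le R_u\}$. By Fatou's lemma,
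$$\liminf_{\delta\to0}\mathbb P\{R_n\le R_u\}\ge\frac12-2^{-n}+\mathbb P\Big\{\frac1{2n}\le\bar w^2<1\Big\}\,\mathbb P\Big\{1<\frac\chi{\chi'}<1+\frac1{2n}\Big\}.$$
The first probability on the right is bounded below by the central limit theorem. The density of $\chi/\chi'$ is
$$\frac{x^{-1}}{2^{d^2}\mathrm B(d^2/2,d^2/2)}\Big(1-\Big(\frac{x-1}{x+1}\Big)^2\Big)^{d^2/2},$$
which is at least $cd$ on $[1,1+1/d]$ by Stirling's formula. Since $d\le n$, the lower limit is at least $1/2+cd/n$ for large $n$. For small $\delta$, the coverage error therefore exceeds $cd/(2n)$ at some $\alpha$.

*Part 2.* Choose $\delta=\delta_n$ so small that the errors in the limit above tend to zero in probability as $n\to\infty$. Since $d^2/n\to\infty$, both $\chi/d^2$ and $\chi'/d^2$ equal $1+o_{\mathbb P}(n^{-1/2})$. With $b_n=(c_\rho\delta_nd)^2$,
$$\sqrt n\,(R_n^2/b_n-1)=o_{\mathbb P}(1),\qquad\sqrt n\,(R_u^2/b_n-1)=\sqrt n\,(\vartheta-1)+o_{\mathbb P}(1).$$
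The variable $\sqrt n(\vartheta-1)$ is independent of the data. It converges to a centred normal law with variance
$$\operatorname{Var}(w_1^2-2w_1)=\operatorname{Var}\big((u_1-2)^2\big)>0.$$
Hence $\sqrt n(\hat z_\alpha^2/b_n-1)$ converges in probability to the $\alpha$-quantile of this law. That quantile is positive for $\alpha>1/2$ and negative for $\alpha<1/2$, which proves the claim. □
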